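# The Price of Independent Block Sampling in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m\ge2$ agents minimize a $\mu$-strongly convex sum, and that in each iteration every agent can evaluate only one of the $b$ blocks of its local gradient. Let $\Lambda$ be the smoothness constant of the local functions and $L\le\Lambda$ the block smoothness constant of their sum. If all agents draw the same random block, $O(b\sqrt{L/\mu}\,\ln(1/\varepsilon))$ iterations suffice. We determine the complexity when they draw their blocks independently. Up to logarithmic and subpolynomial factors, it is larger by
$$(\Lambda/L)^{(m-2)/(4m-2)}.$$
The exponent is $0$ for two agents and $1/10$ for three, and it increases to $1/4$. Earlier guarantees correspond to the exponent $1/2$. The upper bound holds for all convex local functions with these constants. The lower bound holds in high dimension for all randomized algorithms, even with unlimited communication.

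## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+\tfrac\mu2\|x\|^2,\qquad f\triangleq\sum_{i=1}^m f_i, \tag{1}$$
where $\mu>0$ and $f_i$ is known only to agent $i$ of a connected network. Sums of strongly convex local functions take this form once their quadratic parts are collected. The variable consists of $b\ge2$ blocks. The matrix $\mathbf U_\ell$ embeds block $\ell$ in $\mathbb R^n$, and $\nabla^\ell=\mathbf U_\ell^T\nabla$. We write
$$D_\psi(x,y)\triangleq\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,$$
and call $\psi$ *block-$L$-smooth* if $D_\psi(x+\mathbf U_\ell h,x)\le\frac L2\|h\|^2$ for all $x,\ell,h$.

**Assumption 1.** There are $m\ge2$ agents. Each $f_i$ is convex and $\Lambda$-smooth, $f$ is block-$L$-smooth, and $\mu\le L\le\Lambda\le bL$.

The condition $\Lambda\le bL$ loses no generality, by Lemma 1(a) and $D_{f_i}\le D_f$. The ratio $\rho\triangleq\Lambda/L$ measures how much can be gained by working block by block.

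**Assumption 2.** In each iteration, each agent $i$ draws a block $\ell_i$ uniformly from $[b]$, independently of the other agents and of the past. During that iteration it can evaluate only $\nabla^{\ell_i}f_i$.

This is the sampling rule of the DRBSGT method of Yousefian, Yevale and Kaushik [1]. We count the expected number of iterations needed to find an *$\varepsilon$-solution*, meaning a point $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$. To isolate the effect of the sampling rule, we take the evaluations to be exact and do not charge for communication. Sums over agents can then be formed along a spanning tree.

**Existing methods and research gap.** DRBSGT was introduced to retain the order of convergence of stochastic gradient tracking [2] with independently drawn blocks. Uncoordinated blocks also appear in [3], and they give linear rates in [4]. Accelerated compressed gradient methods [5], [6], with a random block as the compressor, give the best bound we know under Assumption 2. These analyses use only global smoothness.

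The advantage of coordinate descent, however, comes from block smoothness [7]–[9]. To apply it to (1), all agents must evaluate the same block. The doubly stochastic methods of [10] require linear models and access to dual variables. The lower bounds for coordinate methods [8], [11] and for finite sums [12] let the algorithm choose what to query, so they cannot distinguish common from independent draws. Under both rules, each agent visits each block equally often. We show that the timing of these visits alone changes the complexity by a polynomial factor, and we find its exponent.

**Table 1.** Iterations needed for problem (1), omitting logarithms.

| Reference | Blocks | Type of bound | Iterations |
|---|---|---|---|
| [7], [8] | common | upper | $b\sqrt{L/\mu}$ |
| [5], [6] | independent | upper | $(b+\sqrt m)\sqrt{L/\mu}\;\rho^{1/2}$ |
| **Theorem 1** | independent | upper | $b\sqrt{L/\mu}\;\rho^{\frac{m-2}{4m-2}+o(1)}$ |
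| **Theorem 2** | independent | lower | $b\sqrt{L/\mu}\;\rho^{\frac{m-2}{4m-2}}$ |

**Main contributions.** Define
$$\alpha_m\triangleq\frac{m-2}{4m-2},\qquad \mathcal T\triangleq b\sqrt{L/\mu}\;\rho^{\alpha_m}\ln(1/\varepsilon).$$

(i) We give a multilevel method that needs $\mathcal T\rho^{o(1)}$ iterations, up to logarithms (Theorem 1). It exploits the blocks that all agents happen to visit within a short time.

(ii) We prove that every algorithm needs $\Omega(\mathcal T)$ iterations, even on quadratics (Theorem 2). When $m\ge\ln\rho$, the two bounds differ only by a factor $O(\ln b\,\ln(mb))$. The complexity is then governed by the geometric mean of $b\sqrt{L/\mu}$ and $b\sqrt{\Lambda/\mu}$.

(iii) In particular, fix $m$ and let each $f_i$ be block-$L_0$-smooth, so that $L=mL_0$ and $\Lambda=bL_0$. The optimal dependence on $b$ is then $b^{1+\alpha_m+o(1)}$. Common blocks give $b$, and accelerated full gradient descent gives $b^{3/2}$.

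The method uses anchored differences as in SVRG [13], gradient extrapolation [14], and an accelerated proximal outer loop [15], [16]. A fourth root arises from a similar combination for sums of nonconvex functions [17]. The lower bound builds on Nesterov's chain [18], random rotations [12], and the idea of reducing adaptive algorithms to Krylov methods [19].

**Outline.** Section II presents the method and two preliminary lemmas. Section III proves the upper bound and Section IV the lower bound. Section V concludes.

**Notation.** The minimizer of (1) is $x^*$, and $[b]=\{1,\dots,b\}$. Norms are Euclidean or spectral. The symbols $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve only absolute constants. For a convex $\lambda$-smooth function $\psi$ we use the standard inequalities
$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le2\lambda D_\psi(x,y),\qquad \psi(x+h)\le2\psi(x)+\lambda\|h\|^2\ \text{ if }\psi\ge0. \tag{2}$$

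## II. Algorithm Outline

The method solves subproblems specified by an anchor $w$, a center $c$ and a weight $\lambda>0$:
$$\varphi_{w,\lambda}(c)\triangleq\min_x\ D_f(x,w)+\tfrac\lambda2\|x-c\|^2. \tag{3}$$
The minimizer $p$ satisfies $\nabla f(p)-\nabla f(w)=\lambda(c-p)=\nabla\varphi_{w,\lambda}(c)$. We measure the error of a point $x$ by
$$\Gamma_\lambda(x;w,c)\triangleq D_f(p,x)+\tfrac1{2\lambda}\|\nabla f(x)-\nabla f(p)\|^2.$$
This measure has no term $\lambda\|x-p\|^2$. As a result, sampling errors will be weighted by $L$, which can be much smaller than $\lambda$.

We use two unbiased estimators of $g=\nabla f(x)-\nabla f(w)$. The *direct estimator* takes one iteration:
$$\mathrm{Dir}(x,w)\triangleq b\sum_{i=1}^m\mathbf U_{\ell_i}\big(\nabla^{\ell_i}f_i(x)-\nabla^{\ell_i}f_i(w)\big).$$

The *collision estimator* $\mathrm{Col}_q(x,w)$ has a parameter $q\ge1/b$ and holds $x$ and $w$ fixed over several iterations.

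- If $q^{1/m}\ge\frac12$, it waits until every agent has drawn every block and returns $g$.
- Otherwise, each agent independently draws a Poisson number with mean $-b\ln(1-q^{1/m})$ and evaluates its gradient difference for that many iterations. Let $S$ be the set of blocks evaluated by all agents. The estimator returns $q^{-1}\sum_{\ell\in S}\mathbf U_\ell\mathbf U_\ell^Tg$.

The method has levels $j=0,\dots,J$, with weights $\lambda_j=r^j\lambda_0$ satisfying $2L\le\lambda_0\le\lambda_J\le2\Lambda$. Either $J=0$ and $\delta=\frac12$, or $r\ge2^{15}$ and $\delta=r^{-15}$.

**Algorithm 1 (Multilevel subproblem solver).**

$\mathrm{Solve}_J(w,c)$:

1. Set $\lambda=\lambda_J$, $s=\delta\lambda/(8bL\Lambda)$, $\eta=s\lambda$, $N=\lceil4\eta^{-1}\ln(6b/\delta)\rceil$ and $x_0=c$.
2. Iterate $x_{t+1}=\big(x_t-s\,\mathrm{Dir}(x_t,w)+\eta c\big)/(1+\eta)$.
3. Return one of $x_{N+1},\dots,x_{2N}$, chosen uniformly.

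For $j<J$, set $\lambda=\lambda_j$, $q=32L/(\delta\lambda)$, $\tilde\lambda=r\lambda/(r-1)$, $\theta=(2r)^{-1/2}$ and $K=\lceil2\theta^{-1}\ln(1/\delta)\rceil$.

$\mathrm{Pass}_j(w,c)$:

1. Set $u_0=z_{-1}=c$.
2. For $t=0,\dots,K$, compute
$$\begin{aligned}x_t&=\mathrm{Solve}_{j+1}(w,u_t),& y_t&=c-\mathrm{Col}_q(x_t,w)/\tilde\lambda,\\ z_t&=(1-\theta)z_{t-1}+\theta y_t,& u_{t+1}&=(1-\theta)u_t+\theta\big((1-\theta)z_t+\theta y_t\big).\end{aligned}$$
3. Return $x_K$.

$\mathrm{Solve}_j(w,c)$:

1. Compute $w'=\mathrm{Pass}_j(w,c)$.
2. Return $\mathrm{Pass}_j\big(w',\,c-\mathrm{Col}_q(w',w)/\lambda\big)$.

**Algorithm 2 (Outer loop).** Set $\nu=\lambda_0-\mu$ and $x=0$. Run $\lceil\log_2(1/\varepsilon)\rceil$ stages and return $x$. A stage sets $z=x$ and then, for $0\le t<\lceil\sqrt{8\nu/\mu}\rceil$ and $\theta_t=2/(t+2)$, does the following.

1. Set $y=(1-\theta_t)x+\theta_tz$, $c=\nu y/\lambda_0$ and $w=y$.
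2. Repeat $w\leftarrow\mathrm{Solve}_0(w,\,c-\nabla f(w)/\lambda_0)$ a total of $\lceil\log_2(10b^4)\rceil$ times.
3. Set $x\leftarrow c-\nabla f(w)/\lambda_0$, and then $z\leftarrow z-\nabla F(x)/(\nu\theta_t)$.

Full gradients are obtained by waiting until every agent has drawn every block.

**Remark 1.** In each iteration, an agent evaluates its block at no more than two points, both fixed before the draw. When $J=0$, one point suffices, because $\nabla f_i(w)$ can be stored.

**Lemma 1.** Let $\psi$ be convex and block-$L$-smooth.

(a) The function $\psi$ is $bL$-smooth.

(b) Let $h_1,\dots,h_N$ be independent random vectors, each supported on a single, possibly random, block. Then
$$\mathbb E\,\psi\Big(u+\sum_j(h_j-\mathbb Eh_j)\Big)\le\psi(u)+\frac L2\sum_j\mathbb E\|h_j\|^2.$$

(c) The estimate $\hat g=\mathrm{Col}_q(x,w)$ is unbiased, and for every $u\in\mathbb R^n$ and $a\in\mathbb R$,
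$$\mathbb E\,\psi\big(u+a(\hat g-g)\big)\le\psi(u)+\frac{La^2}{2q}\|g\|^2.$$
It takes $O(bq^{1/m}\ln(mb))$ iterations in expectation. A full gradient takes $O(b\ln(mb))$.

*Proof.* (a) By convexity, $\psi(u+h)\le\frac1b\sum_\ell\psi(u+b\mathbf U_\ell\mathbf U_\ell^Th)$. Applying block smoothness to each term gives $D_\psi(u+h,u)\le\frac{bL}2\|h\|^2$.

(b) For one vector $h$, put $u'=u-\mathbb Eh$. Then
$$\mathbb E\psi(u'+h)\le\psi(u')+\langle\nabla\psi(u'),\mathbb Eh\rangle+\tfrac L2\mathbb E\|h\|^2\le\psi(u)+\tfrac L2\mathbb E\|h\|^2.$$
Now add the vectors one at a time.

(c) After $t$ iterations, some agent–block pair is still missing with probability at most $mb\,e^{-t/b}$. This bounds the cost of a full gradient and settles the case $q^{1/m}\ge\frac12$.

In the other case, the visit counts of the $mb$ pairs are independent Poisson variables. Hence the blocks belong to $S$ independently, each with probability $q$, and (b) applies. The maximum of $m$ Poisson variables with mean $M$ has expectation at most $\ln m+(e-1)M$. Here $M\le2bq^{1/m}$ and $bq^{1/m}\ge1$. ∎

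**Lemma 2.** Let $\varphi=\varphi_{w,\lambda}$.

(a) The function $\varphi$ is nonnegative, convex, $\lambda$-smooth and block-$L$-smooth. Also, $\Gamma_\lambda(w;w,c)=\varphi(c)$.

(b) For every $h$, we have $\Gamma_\lambda(x;w,c)\le2\Gamma_\lambda(x;w,c+h)+D_\varphi(c+2h,c)$.

(c) If $c'=c-(\nabla f(w')-\nabla f(w))/\lambda$, then $\Gamma_\lambda(x;w,c)=\Gamma_\lambda(x;w',c')$.

*Proof.* (a) The function $\varphi$ is the Moreau envelope of a nonnegative convex function. Block smoothness follows by using $p+\mathbf U_\ell h$ as a candidate for the center $c+\mathbf U_\ell h$. The last identity follows from the optimality condition for $p$.

(b) With $g=\nabla f(x)-\nabla f(w)$, expansion gives
$$\Gamma_\lambda(x;w,c)=\varphi(c)-D_f(x,w)-\langle g,c-x\rangle+\|g\|^2/(2\lambda).$$
As a function $\Gamma(c)$ of the center, this differs from $\varphi$ by an affine function. Therefore
$$\Gamma(c)-2\Gamma(c+h)+\Gamma(c+2h)=D_\varphi(c+2h,c)-2D_\varphi(c+h,c).$$
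The claim follows because $\Gamma(c+2h)\ge0$ and $D_\varphi\ge0$.

(c) The two subproblems have the same minimizer. ∎

## III. Convergence and Rate Analysis

We first show that every level reduces the error by the same factor.

**Proposition 1 (Recursive error bound).** Under Assumptions 1 and 2, for all $j$, $w$ and $c$,
$$\mathbb E\,\Gamma_{\lambda_j}\big(\mathrm{Solve}_j(w,c);w,c\big)\le\delta\,\varphi_{w,\lambda_j}(c). \tag{4}$$

*Proof.* We use downward induction on $j$. Write $\lambda=\lambda_j$ and $\Delta=\varphi_{w,\lambda}(c)$, and let $p$ solve (3).

**Claim 1.** Inequality (4) holds for $j=J$.

The parameters satisfy $s\le1/(bL)$ and $\eta\le1$. Put $D=D_f(\cdot,p)$ and $G_t=\nabla D(x_t)$. Let $n_t$ be the error of the direct estimator, and set $x'=x_t-s(G_t+n_t)$. The update reads $x'-x_{t+1}=\eta(x_{t+1}-p)$. By convexity,
$$D(x')\ge D(x_{t+1})+\eta\langle G_{t+1},x_{t+1}-p\rangle=(1+\eta)D(x_{t+1})+\eta D_f(p,x_{t+1}).$$
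On the other hand, Lemma 1(a) and (b) give
$$\mathbb E[D(x')\mid x_t]\le D(x_t)-\tfrac s2\|G_t\|^2+\tfrac{Ls^2b}2\sum_i\|\nabla f_i(x_t)-\nabla f_i(w)\|^2.$$
By (2), the sum is at most $4\Lambda(D(x_t)+D_f(p,w))\le4\Lambda(D(x_t)+\Delta)$. With $d_t=\mathbb ED(x_t)$, we obtain
$$(1+\eta)d_{t+1}+\eta\,\mathbb E\Big[D_f(p,x_{t+1})+\frac{\|G_t\|^2}{2\lambda}\Big]\le\Big(1+\frac{\eta\delta}4\Big)d_t+\frac{\eta\delta\Delta}4. \tag{5}$$
Since $d_0\le\frac{bL}2\|c-p\|^2\le b\Delta$, it follows that
$$d_N\le e^{-3\eta N/8}b\Delta+\delta\Delta/3\le\delta\Delta/2.$$
Summing (5) over $N\le t\le2N$ now gives
$$\frac1N\sum_{t=N+1}^{2N}\mathbb E\,\Gamma_\lambda(x_t;w,c)\le\frac{2d_N}{\eta N}+\frac{\delta\Delta}2\le\delta\Delta.$$

**Claim 2.** If (4) holds at level $j+1$, then $\mathbb E\,\Gamma_\lambda(\mathrm{Pass}_j(w,c);w,c)\le r^7\delta\Delta$.

Put $\lambda'=r\lambda$, $\varphi=\varphi_{w,\lambda'}$, $g^*=\nabla f(p)-\nabla f(w)$, and
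$$u^*=p+g^*/\lambda'=c-g^*/\tilde\lambda.$$
The subproblem with center $u^*$ and weight $\lambda'$ also has minimizer $p$. Hence $\nabla\varphi(u^*)=g^*$, and
$$\Delta=\varphi(u^*)+\tfrac{\tilde\lambda}2\|c-u^*\|^2,\qquad\Gamma_\lambda(x;w,c)\le r\,\Gamma_{\lambda'}(x;w,u^*). \tag{6}$$
In this claim, let $D=D_\varphi(\cdot,u^*)$, $G_t=\nabla D(u_t)$ and $\xi_t=\mathrm{Col}_q(x_t,w)-\nabla\varphi(u_t)$. Then $y_t-u^*=-(G_t+\xi_t)/\tilde\lambda$.

We separate the errors $\xi_t$ from the rest of the recursion. Define $v_{-1}=a_0=c-u^*$ and
$$v_t=(1-\theta)v_{t-1}-\theta G_t/\tilde\lambda,\qquad\tilde v_t=(1-\theta)v_t-\theta G_t/\tilde\lambda,\qquad a_{t+1}=(1-\theta)a_t+\theta\tilde v_t.$$
By linearity,
$$u_{t+1}=(1-\theta)u_t+\theta(u^*+\zeta_t)+\theta\tilde v_t=u^*+a_{t+1}+\zeta'_t. \tag{7}$$
Both $\zeta_t$ and $\zeta_t'$ have the form $-\tilde\lambda^{-1}\sum_{\tau\le t}\omega_\tau\xi_\tau$, with deterministic weights $\omega_\tau\ge0$ of sum at most one.

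*A pathwise inequality.* Bound $D(u_t)$ and $D(u^*+\zeta_t)$ from below by linearizing at $u_{t+1}$, using (2) for the former. Together with (7), this gives
$$D(u_{t+1})\le(1-\theta)D(u_t)+\theta D(u^*+\zeta_t)+\theta\langle G_{t+1},\tilde v_t\rangle-\tfrac{1-\theta}{2\lambda'}\|G_{t+1}-G_t\|^2.$$
Since $\tilde v_t=v_{t+1}+\theta(G_{t+1}-G_t)/\tilde\lambda$, completing squares gives
$$\theta\langle G_{t+1},\tilde v_t\rangle\le\tfrac{\tilde\lambda}2\big((1-\theta)\|v_t\|^2-\|v_{t+1}\|^2\big)+\tfrac{\theta^2}{2\tilde\lambda}\|G_{t+1}-G_t\|^2.$$
The last term is absorbed, because $\theta^2\lambda'/\tilde\lambda\le\frac12\le1-\theta$. Also, (2) implies $\tilde\lambda\|\tilde v_t\|^2\le4D(u_t)+2\tilde\lambda\|v_t\|^2$. Therefore
$$W_t\triangleq D(u_t)+\tfrac{\tilde\lambda}2\|v_t\|^2+\tfrac{\tilde\lambda}8\|a_t\|^2$$
satisfies
$$W_{t+1}\le(1-\theta/2)W_t+\theta D(u^*+\zeta_t),\qquad\lambda'\|a_t\|^2\le8rW_t. \tag{8}$$
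From $\langle G_0,a_0\rangle\ge0$ and $\|G_0\|\le\lambda'\|a_0\|$ we get $\|v_0\|^2\le(1+r/2)\|a_0\|^2$. Thus (6) gives $W_0\le2r\Delta$.

*The errors.* Put $\Phi=34r^2\Delta$ and $\beta=9r^2\delta\Phi$. We show by induction that $\mathbb E\varphi(u_t)\le\Phi$. For $t=0$, this follows from (2) and (6). Suppose that it holds up to time $t$.

Let $g_\tau=\nabla f(x_\tau)-\nabla f(w)$. Split $\xi_\tau$ into the subproblem error $e_\tau=g_\tau-\nabla\varphi(u_\tau)$ and the sampling error $\mathrm{Col}_q(x_\tau,w)-g_\tau$. By (4) at level $j+1$ and the bound $\|\nabla\varphi\|^2\le2\lambda'\varphi$,
$$\mathbb E\|e_\tau\|^2\le2\lambda'\delta\Phi,\qquad\mathbb E\|g_\tau\|^2\le8\lambda'\Phi\qquad(\tau\le t).$$
Let $\psi\in\{\varphi,D\}$, and let $\zeta$ be one of $\zeta_\tau,\zeta'_\tau,2\zeta'_\tau$ with $\tau\le t$. Use (2) to separate the subproblem errors. Then apply Lemma 1(c) to each sampling error, conditionally on the preceding history. Since $\tilde\lambda\ge\lambda$, this gives
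$$\mathbb E\psi(u^*+\zeta)\le2\psi(u^*)+\frac{4L}{q\lambda^2}\,8\lambda'\Phi+\frac{4\lambda'}{\lambda^2}\,2\lambda'\delta\Phi\le2\psi(u^*)+\beta. \tag{9}$$
By (8), $\mathbb EW_{t+1}\le2r\Delta(1-\theta/2)^{t+1}+2\beta$. Now (2) and (7)–(9) yield
$$\mathbb E\varphi(u_{t+1})\le2(2\Delta+\beta)+8r(2r\Delta+2\beta)\le17r^2\Delta+153r^3\delta\Phi\le\Phi.$$
This closes the induction.

*The output.* Apply (6), and then Lemma 2(b) with $h=u_K-u^*$. Using (2), (7)–(9) and $(1-\theta/2)^K\le\delta$, we get
$$\mathbb E\,\Gamma_\lambda(x_K;w,c)\le r\big(2\delta\Phi+2\beta+32r\,\mathbb EW_K\big)\le66r^2\beta=20196\,r^6\delta\Delta\le r^7\delta\Delta.$$

**Claim 3.** If (4) holds at level $j+1$, it holds at level $j$.

Let $g=\nabla f(w')-\nabla f(w)$, $c'=c-g/\lambda$ and $\psi=\varphi_{w',\lambda}$. The second pass has center $c'+h$, where $h=(g-\mathrm{Col}_q(w',w))/\lambda$. Claim 2 and Lemma 2(a), (c) give
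$$\mathbb E\psi(c')\le r^7\delta\Delta,\qquad\mathbb E\|g\|^2\le2\|g^*\|^2+2\mathbb E\|g-g^*\|^2\le8\lambda\Delta.$$
Lemma 1(c) then gives
$$\mathbb E\psi(c'+h)\le(r^7+1)\delta\Delta,\qquad\mathbb ED_\psi(c'+2h,c')\le\delta\Delta/2.$$
Apply Claim 2 to the second pass. By Lemma 2(b), (c), the expected final error is at most
$$2r^7(r^7+1)\delta^2\Delta+\delta\Delta/2\le\delta\Delta.\qquad\blacksquare$$

**Theorem 1 (Rate statements).** Let Assumptions 1 and 2 hold, and let $\varepsilon\le\frac12$. Algorithm 2 returns an $\varepsilon$-solution.

(a) With $J=0$ and $\lambda_0=2\sqrt{L\Lambda}$, its expected number of iterations is
$$O\big(b\sqrt{L/\mu}\;\rho^{1/4}\ln(1/\varepsilon)\,\ln b\,\ln(mb)\big).$$

(b) With a suitable choice of levels, its expected number of iterations is
$$O\Big(\mathcal T\cdot e^{C\sqrt{\ln\rho}\,\ln\ln(16\rho)}\,\ln b\,\ln(mb)\Big).$$

*Proof.* Consider one step of a stage, and denote its output by $x^+,z^+$. All subproblems in Step 2 have the same minimizer $p$, which minimizes $F+\frac\nu2\|\cdot-y\|^2$. By Lemma 1(a), the initial error is at most $\frac12b^2\lambda_0\|y-p\|^2$. Each call at least halves the expected error. Since $x^+-p=(\nabla f(p)-\nabla f(w))/\lambda_0$,
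$$\mathbb E\|x^+-p\|^2\le\mathbb E\|y-p\|^2/(10b^2).$$
Let $g=\nabla F(x^+)$. We have
$$\|g+\nu(x^+-y)\|\le(bL+\lambda_0)\|x^+-p\|\le2b\nu\|x^+-p\|$$
and $\|x^+-y\|^2\ge\frac12\|y-p\|^2-\|x^+-p\|^2$. Hence $\mathbb E\|g+\nu(x^+-y)\|^2\le\nu^2\mathbb E\|x^+-y\|^2$, which is
$$\mathbb E\big[\langle g,x^+-y\rangle+\|g\|^2/(2\nu)\big]\le0. \tag{10}$$
Convexity and the update of $z$ give
$$\begin{aligned}F(x^+)-F(x^*)\le{}&(1-\theta_t)\big(F(x)-F(x^*)\big)+\langle g,x^+-y\rangle+\tfrac1{2\nu}\|g\|^2\\&+\tfrac{\nu\theta_t^2}2\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big).\end{aligned}$$
Take expectations, use (10), divide by $\theta_t^2$ and telescope. After $t$ steps from $x_0$, the expected objective gap is at most $2\nu\|x_0-x^*\|^2/(t+1)^2$. By strong convexity, each stage halves the expected squared distance to $x^*$. This proves the accuracy claim.

Let $R_j$ bound the expected number of iterations of $\mathrm{Solve}_j$. The total is
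$$O\big(\sqrt{\lambda_0/\mu}\,\ln(1/\varepsilon)\,\ln b\,(R_0+b\ln(mb))\big). \tag{11}$$

(a) Here $R_0=O(b\ln b)$.

(b) For bounded $\rho$, use (a). Otherwise, take
$$k=\rho^{m/(2m-1)},\qquad J=\lceil\sqrt{\ln k}\,\rceil,\qquad r=k^{1/J}\ge2^{15},\qquad\lambda_0=2L.$$
Since $\rho/k^2=k^{-1/m}$, we have $R_J=O(b\,r^{16}k^{-1/m}\ln b)$. A call at level $j<J$ makes at most $C\sqrt r\ln r$ calls to level $j+1$ and to the collision estimator. By Lemma 1(c), each estimate costs $O(b\,r^{8-j/m}\ln(mb))$. Therefore
$$R_0\le Cb\ln(mb)\,r^{16}(C\ln r)^J\sum_{j=0}^Jr^{j(1/2-1/m)}.$$
As $m\ge2$, each summand is at most $k^{1/2-1/m}=\rho^{\alpha_m}$. Both $J$ and $\ln r$ are $O(\sqrt{\ln\rho})$. Substituting into (11) completes the proof. ∎

## IV. A Matching Lower Bound

We hide a chain function behind masks that cancel only when the contributions of all agents are added. A query at a masked vector produces further masks. A tensor algebra keeps track of this process.

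**Setup.** Assume $b\ge75$ and $L\ge40\mu$, and fix $1\le k\le\min\{\rho,b/75\}$. Let $\mathcal H=\mathbb R^{m\times b}$, with standard basis $e_{i\ell}$, and let $\Pi_\ell$ project onto column $\ell$. Let $\sigma\in\mathcal H$ have all entries equal to $(mb)^{-1/2}$. Define
$$A=I+(\sqrt k-1)\sigma\sigma^T,\qquad\beta=\sqrt{m\rho/b},\qquad c_i=\sqrt k\,\sigma+\beta\sum_\ell\Big(e_{i\ell}-\frac1m\sum_je_{j\ell}\Big).$$
The second term of $c_i$ is the mask of agent $i$. The masks are orthogonal to $\sigma$ and sum to zero.

Let $\mathcal F=\bigoplus_{t\ge0}\mathcal H^{\otimes t}$ be the Hilbert direct sum. Let $\mathbf 1$ be the unit in degree zero, and let $\mathcal F_+=\mathbf 1^\perp$. We write $uv$ for $u\otimes v$. The elements with $|u|\triangleq\sum_t\|u_t\|<\infty$ form a Banach algebra $\mathcal A$, in which $|uv|\le|u||v|$ and $\|u\|\le|u|$.

Let $A$ and $\Pi_\ell$ act on the last tensor factor and send $\mathbf 1$ to zero. Put $C_iu=uc_i$, and define $B_i=A-C_i^T:\mathcal F_+\to\mathcal F$. Then
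$$M(uv)=uM(v)\qquad\text{for }u\in\mathcal A,\ v\in\mathcal A\cap\mathcal F_+,\ M\in\{\Pi_\ell,B_i,B_i^T\}. \tag{12}$$
The variable is $x\in\mathcal F_+$, block $\ell$ is the range of $\Pi_\ell$, and
$$f_i(x)=\frac L{10m}\|B_ix+\mathbf 1\|^2. \tag{13}$$
We pass to finite dimension in the proof of Theorem 2.

**Lemma 3.** The functions (13) satisfy Assumption 1. If $\rho=b/m$, each $f_i$ is also block-$(L/m)$-smooth. The minimizer of $F$ is $x^*=k^{-1/2}\sum_{t\ge1}\gamma^t\sigma^t$, where $0.7\le\gamma<1$ and $\ln(1/\gamma)\le\sqrt{5\mu/(Lk)}$.

*Proof.* We have $\|B_i\|^2\le2k+2\|c_i\|^2\le4k+2m\rho\le4m\rho$, so $f_i$ is $\Lambda$-smooth. Next, $\|A\Pi_\ell\|^2\le1+k/b$. Since the masks sum to zero, every $h$ in block $\ell$ satisfies
$$\sum_i\|B_ih\|^2\le\Big[m\big(\sqrt{1+k/b}+\sqrt{k/b}\big)^2+\beta^2\Big]\|h\|^2\le3m\|h\|^2.$$
Thus $f$ is block-$L$-smooth. If $\rho=b/m$, then $\beta=1$ and $\|B_i\Pi_\ell\|^2\le4(1+k/b)\le5$.

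For $x=\sum_{t\ge1}s_t\sigma^t$, with $s_0=k^{-1/2}$, the residual $B_ix+\mathbf 1$ equals $\sqrt k\sum_{t\ge0}(s_t-s_{t+1})\sigma^t$ for every $i$. Hence
$$\nabla F(x)=\sum_{t\ge1}\Big[\frac{Lk}5(2s_t-s_{t-1}-s_{t+1})+\mu s_t\Big]\sigma^t.$$
This vanishes for $s_t=s_0\gamma^t$, where $\gamma^{-1/2}-\gamma^{1/2}=\sqrt{5\mu/(Lk)}$. The left side is at least $\ln(1/\gamma)$, and the right side is at most $8^{-1/2}$. ∎

A *window* is a set of consecutive iterations. Let $n_\ell$ be the number of agents that draw block $\ell$ in a given window. Define the *exposure* of the window by
$$\chi\triangleq\frac1b\sum_{\ell=1}^b\min\Big\{k,\ \frac{k^2}\rho\cdot\frac{n_\ell}{m-n_\ell}\Big\},$$
where the fraction is infinite if $n_\ell=m$. The next lemma shows that a window of small exposure cannot reach a certain ideal, which nearly contains $\sigma$.

**Lemma 4.** If $\chi\le1/25$, there is a two-sided ideal $\mathcal I\subseteq\mathcal F_+$ of $\mathcal A$ with the following properties.

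(a) We have $\sigma=y+z$, with $y\in\mathcal I$ and $|z|\le\frac14$.

(b) If agent $i$ draws block $\ell$ in the window, then $B_i\Pi_\ell B_j^T\,\mathcal I\subseteq\mathcal I$ for every $j$.

*Proof.* Call a block *exposed* if its term in the sum defining $\chi$ equals $k$, and *hidden* otherwise. A hidden block has $n_\ell<m$.

For hidden $\ell$, define $a_\ell\in\mathcal H$, supported on column $\ell$, as follows. Its entry is $1/\beta$ for the agents that draw $\ell$, and $-n_\ell/(\beta(m-n_\ell))$ for the others. Then
$$a_\ell\perp\sigma,\qquad\|a_\ell\|^2=\frac b\rho\cdot\frac{n_\ell}{m-n_\ell},\qquad\langle c_i,a_\ell\rangle=1\ \text{ if }i\text{ draws }\ell.$$
Put $h_\ell=\Pi_\ell\sigma-\frac{\sqrt k}ba_\ell$. Then $\langle\sigma,h_\ell\rangle=1/b$, and $\langle c_i,h_\ell\rangle=0$ if $i$ draws $\ell$. With sums over the hidden blocks, define
$$\omega=\frac{k-1}{b\sqrt k},\qquad\bar a=\sqrt k\,\omega\sum_\ell a_\ell,\qquad z_1=\sqrt k\,A^{-1}\Big(\sigma-\sum_\ell h_\ell\Big).$$
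Distinct columns are orthogonal and $\|A^{-1}\|\le1$. Hence $\|z_1\|^2\le\chi$ and $\|\bar a\|^2\le\chi$. The series
$$z=z_1\sum_{t\ge0}(-\bar a)^t$$
therefore converges in $\mathcal A$, with $|z|\le\frac14$ and $z=z_1-z\bar a$.

Let $\mathcal I$ be the two-sided ideal generated by the elements
$$y_\ell=A^{-1}h_\ell+\omega\,za_\ell\qquad(\ell\text{ hidden}).$$
Then $y\triangleq\sqrt k\sum_\ell y_\ell=\sigma-z_1+z\bar a=\sigma-z$. This proves (a).

By (12), it suffices to check (b) on a generator $y_{\ell'}$. We have $B_j^Ty_{\ell'}=Ay_{\ell'}-y_{\ell'}c_j$. By (12), the operator $B_i\Pi_\ell$ maps the second term into $\mathcal I$. The first term, $Ay_{\ell'}=h_{\ell'}+\omega za_{\ell'}$, lies in block $\ell'$. It is annihilated by $\Pi_\ell$ unless $\ell'=\ell$. In that case, since $i$ draws $\ell$ and $(A-A^{-1})h_\ell=\omega\sigma$,
$$B_i(h_\ell+\omega za_\ell)=Ah_\ell+\omega za_\ell-\omega z=y_\ell+\omega(\sigma-z)=y_\ell+\omega y\in\mathcal I.\qquad\blacksquare$$

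A *call* $(i,\ell)$ is one evaluation of $\nabla^\ell f_i$. To a finite sequence of calls we associate a subspace $\mathcal K$, initially $\{0\}$. A call $(i,\ell)$ has *residual space* $\mathcal R=B_i\mathcal K+\mathbb R\mathbf 1$, and it replaces $\mathcal K$ by $\mathcal K+\Pi_\ell B_i^T\mathcal R$. The new space contains every answer that this call can give at a point of the old one.

**Proposition 2.** Suppose that the iterations are partitioned into $T\ge1$ windows of exposure at most $1/25$. For every finite sequence of calls permitted by the draws,
$$\operatorname{dist}(x^*,\mathcal K)\ge\tfrac35\,\gamma^{5(T+1)}\|x^*\|.$$

*Proof.* Let $\mathcal I_w$ and $\sigma=y^{(w)}+z^{(w)}$ be given by Lemma 4 for window $w$. The products $\mathcal J_w=\mathcal I_1\cdots\mathcal I_w$ form a decreasing sequence of ideals.

We show by induction on the calls that every residual space in window $w$ is orthogonal to $\mathcal J_w$. Consider a call by agent $j$ in window $w$, and let $u\in\mathcal J_w$. Its residual space is spanned by $\mathbf 1$, which is orthogonal to $u$, and by vectors $B_j\Pi_\ell B_i^Tv$. Here $v$ belongs to the residual space of an earlier call $(i,\ell)$. We have
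$$\langle u,B_j\Pi_\ell B_i^Tv\rangle=\langle u',v\rangle,\qquad u'=B_i\Pi_\ell B_j^Tu.$$
If the earlier call belongs to window $w$, then $u'\in\mathcal J_w$ by (12) and Lemma 4(b). If it belongs to an earlier window, then $u'\in\mathcal J_{w-1}$ by (12). In both cases the inner product vanishes by the induction hypothesis.

All residual spaces are thus orthogonal to $\mathcal J_T$. Since $B_i\Pi_\ell(u\sigma)\in\mathcal J_T$ for $u\in\mathcal J_T$, we conclude that $\mathcal K\perp\mathcal J_T\sigma$.

Now expand $\sigma^t$ from left to right, using a counter $w$ that starts at $1$. Replace the next factor by $y^{(w)}+z^{(w)}$, and increase the counter in the term that takes $y^{(w)}$. Stop expanding a term when its counter exceeds $T$. Such a term lies in $\mathcal J_T$.

At most $2^t$ terms remain, each with fewer than $T$ factors $y^{(w)}$. Since $|y^{(w)}|\le\frac54$ and $|z^{(w)}|\le\frac14$, each has norm at most $5^T4^{-t}$. Therefore
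$$|\langle\sigma^{t+1},x\rangle|\le5^T2^{-t}\|x\|\qquad(x\in\mathcal K,\ t\ge0).$$
Let $x$ be the orthogonal projection of $x^*$ onto $\mathcal K$. Comparing the components of $x$ and $x^*$ along $\sigma^{t+1},\sigma^{t+2},\dots$ gives
$$\|x-x^*\|\ge\big(\gamma^t-2\cdot5^T2^{-t}\big)\|x^*\|.$$
Take $t=5(T+1)$ and use $(2\gamma)^5\ge5$. ∎

**Lemma 5.** Suppose that $k\le\rho^{m/(2m-1)}$, and put $\tau=bk^{-1/m}/400$. Under Assumption 2, the first $R$ iterations can be partitioned into windows of exposure at most $1/25$, with an expected number of windows at most $3(R/\tau+1)$.

*Proof.* In a single iteration, at most one block has $n_\ell>m/2$. The other fractions $n_\ell/(m-n_\ell)$ sum to at most $2$. A single iteration therefore has exposure at most $(k+2k^2/\rho)/b\le3k/b\le1/25$.

Over $\lfloor\tau\rfloor$ iterations, $n_\ell$ is binomial with parameters $m$ and $p\le k^{-1/m}/400$. For $1\le n<m$, we have $\binom mn\frac n{m-n}\le2\binom m{n-1}$. Since $k^2/\rho\le k^{1/m}$,
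$$\mathbb E\chi\le kp^m+\frac{k^2}\rho\cdot\frac{2p}{1-p}\le\frac1{150}. \tag{14}$$
These iterations thus have exposure at most $1/25$ with probability at least $5/6$.

Extend a window for as long as its exposure stays at most $1/25$. Make the next iteration a window of its own, and start again. The resulting cycles are independent. Each consists of two windows and has length at least $\tau$ with probability at least $5/6$. The expected number of cycles needed is at most $\frac65(R/\tau+1)$. ∎

**Theorem 2 (Lower bound).** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $m\ge2$, $b\ge75$, $40\mu\le L\le\Lambda\le bL$ and $\varepsilon\le\varepsilon_0$. For all finite $Q,R\ge1$, there is a block dimension for which the following holds.

Suppose that a randomized algorithm obeys Assumption 2 and makes at most $Q$ calls per iteration. If it finds an $\varepsilon$-solution in at most $R$ expected iterations on every quadratic instance satisfying Assumption 1, then
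$$\boxed{\,R\ \ge\ c_0\,b\sqrt{L/\mu}\;(\Lambda/L)^{\frac{m-2}{4m-2}}\,\ln(1/\varepsilon).\,}$$
This remains true if the agents share all information, know all draws in advance, and receive the local function value with each call.

*Proof.* Set $k=\min\{\rho^{m/(2m-1)},b/75\}$, which is at least $\rho^{m/(2m-1)}/75$. Put $T=\lceil12(4R/\tau+1)\rceil$ and $N=\lceil4RQ\rceil$. By Markov's inequality and Lemma 5, each of the following events has probability at least $3/4$.

1. The algorithm stops within $4R$ iterations, and hence within $N$ calls.
2. Those iterations split into at most $T$ windows of exposure at most $1/25$.

*Finite dimension.* Restrict (13) to the subspace $\mathcal X$ of degrees $1,\dots,H$, where $H>N$. A call raises the largest degree in $\mathcal K$ by at most one. The restriction therefore does not change $\mathcal K$ during $N$ calls. By strong convexity, the restricted minimizers $x_H^*$ converge to $x^*$. For large $H$, Proposition 2 gives, on events 1 and 2,
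$$\operatorname{dist}(x_H^*,\mathcal K)\ge\tfrac12\gamma^{5(T+1)}\|x_H^*\|. \tag{15}$$

*Arbitrary query points.* Fix a unit vector $e\in\mathbb R^d$. On $\mathcal X\otimes\mathbb R^d$, define
$$\tilde f_i(X)=\frac L{10m}\big\|(B_i\otimes I_d)X+\mathbf 1\otimes e\big\|^2.$$
The constants are unchanged, and the minimizer of (1) is $x_H^*\otimes e$. Present the algorithm with the functions $\tilde f_i\circ O$, where $O$ is block diagonal with independent Haar-distributed orthogonal blocks $O_\ell$.

We reveal these matrices only as needed. A call at $X$ first reveals $OX$, which determines the function value. It then reveals the image under $O_\ell^T$ of $\nabla^\ell\tilde f_i(OX)$. At the end we reveal $O\hat X$ for the output $\hat X$.

At any time, $O_\ell$ is known on a subspace with some image $\mathcal S_\ell$. By Haar invariance, it is conditionally a uniform isometry between the two orthogonal complements. The image of a new orthogonal query direction can thus be generated by projecting a fresh standard Gaussian vector onto $\mathcal S_\ell^\perp$ and normalizing.

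Draw $N+1$ such Gaussian vectors per block in advance, and regard them as matrices with rows in $\mathbb R^d$. Let $E$ be the span of all their rows. Induction on the revelations shows that
$$\mathcal S_\ell\subseteq\mathcal K\otimes e+\mathcal X\otimes E\qquad\text{for every }\ell.$$
Indeed, a new query direction adds only a Gaussian vector to the span. A block gradient at a point of the displayed space lies in the corresponding space for the updated $\mathcal K$.

Consequently, $O\hat X\in x\otimes e+\mathcal X\otimes E$ for some $x\in\mathcal K$. Projecting the second factor onto $E^\perp$ gives
$$\|O\hat X-x_H^*\otimes e\|\ge\|x-x_H^*\|\operatorname{dist}(e,E). \tag{16}$$
The law of $E$ is rotation invariant, and $\dim E\le(N+1)\dim\mathcal X$. For large $d$, the event $\operatorname{dist}(e,E)^2\ge\frac12$ therefore has probability at least $3/4$.

*Conclusion.* All three events hold with probability at least $1/4$. Averaging the algorithm's guarantee over $O$ and using (15) and (16), we get $\varepsilon\ge\gamma^{10(T+1)}/32$. By Lemma 3,
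$$\ln(1/\varepsilon)\le53+480\,\frac R\tau\sqrt{\frac{5\mu}{Lk}}.$$
For small $\varepsilon$, this gives $R=\Omega\big(b\,k^{1/2-1/m}\sqrt{L/\mu}\,\ln(1/\varepsilon)\big)=\Omega(\mathcal T)$. ∎

**Insights.** The two terms of (14) correspond to the two estimators of Section II. At curvature $kL$, a window of $pb$ iterations is useful if it contains enough collisions ($kp^m\gtrsim1$) or if direct sampling is accurate enough ($k^2p/\rho\gtrsim1$). The hardest curvature balances these conditions, which gives $k=\rho^{m/(2m-1)}$.

Since $\frac14-\alpha_m=\frac3{8m-4}$, we have $\rho^{\alpha_m}\ge e^{-1/2}\rho^{1/4}$ for $m\ge\ln\rho$. The single-level method of Theorem 1(a) is then optimal up to logarithms.

Proposition 2 also applies to deterministic schedules. Let $b$ be even, and let two agents cycle through the blocks half a period apart. With $k=\min\{\sqrt\rho,b/75\}$, every window of $\lfloor b/50\rfloor$ iterations has exposure at most $1/25$. The proof of Theorem 2 then gives the lower bound $\Omega(b\sqrt{L/\mu}\,\rho^{1/4}\ln(1/\varepsilon))$. Two agents that avoid each other in this way are polynomially slower than two that draw at random.

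## V. Concluding Remarks

Independent block sampling multiplies the complexity of accelerated coordinate descent by $(\Lambda/L)^{(m-2)/(4m-2)}$, up to logarithmic and subpolynomial factors. A shared random seed avoids this loss. With three or more agents drawing independently, no tracking rule, memory or amount of communication can avoid it.

The lower bound also applies to stochastic models that include exact evaluations as a special case, such as that of [1]. The upper bound assumes exact evaluations and does not optimize communication. Its multilevel constants are large, and the hard instances have exponentially large blocks. It remains open to remove the factor $\rho^{o(1)}$, to add optimal noise and network terms, and to treat blocks of small dimension.
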